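# WHAT AN AUDIT MUST REVEAL: A TRICHOTOMY FOR MONITORING DECISION REGRET WITH PARTIAL FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deployed predict-then-optimize model can be monitored by auditing its decision regret. Existing guarantees assume that an audit reveals the whole cost vector, although operators often see only a few linear measurements of it. We determine which measurements suffice, for every linear decision problem with finitely many solutions and every menu of linear audits. Each problem has a *regret spectrum*, a finite union of subspaces, which governs the delay in detecting a regret increase of size $\Delta$. If the spectrum lies in the Euclidean closure of the measurable directions, the delay is of order $\Delta^{-2}$, as with full audits. If it lies only in their Zariski closure, the delay is $e^{\Omega(1/\Delta)}$, and this is tight for semialgebraic menus. Otherwise some regret drift is undetectable. One bit per audit attains all the upper bounds. In particular, one random linear comparison gives a bounded, exactly unbiased estimate of regret. For shortest path, top-$k$ selection and assignment, bandit and semi-bandit feedback are blind, costs of fractional decisions are exponentially slow, and comparisons with an interior benchmark attain the full-audit rate. The worst-case price of one-bit audits in dimension $d$ is a factor $e^{\widetilde\Theta(d)}$.

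## 1 INTRODUCTION

Routing, allocation and portfolio systems commonly feed predicted costs to a solver. Their quality is measured by regret, the excess cost of the chosen solution over the best solution in hindsight (Elmachtoub & Grigas, 2022). Regret depends on solutions that were never carried out. A carrier learns the travel time on the route it drove, whereas its regret involves every road in the network.

We study how much of the cost vector must be observed to notice that regret has risen. Our starting point is E-REACT (Anonymous, 2026), which audits a fraction $B$ of rounds and detects an increase $\Delta$ in mean clipped regret after roughly $1/(B\Delta^2)$ rounds. Each of its audits reveals the full cost vector. That paper also gives a two-action example in which the magnitude of the prediction error says nothing about regret. It leaves open which feedback between these extremes is enough.

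Related work on monitoring asks what to test or when to sample (Banerjee & Veeravalli, 2013; Podkopaev & Ramdas, 2022; Zheng et al., 2026; Cao, 2026). Benslimane et al. (2026) train decision-focused models from bandit and semi-bandit feedback. Bennouna et al. (2025) show that measurements of one fixed cost vector determine the optimal decision exactly when they span the decision-relevant directions. In monitoring, every round has a fresh cost vector, so measurements from different rounds cannot be combined linearly.

The problem is therefore one of Cramér–Wold type. Projections determine every compactly supported law exactly when their directions lie in no algebraic hypersurface (Cuesta-Albertos et al., 2007), and Lin & Pinkus (1993) give the dual statement for ridge functions. Quantitative versions concern the whole law. Their exponents deteriorate with dimension when all directions are available (Bobkov & Götze, 2024), and their rates become logarithmic under an angular gap (*Sharp stability*, 2026). These results do not give the rate for a particular nonsmooth functional such as regret.

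**Contributions.** **(i) A classification of all linear audit menus.** We define the regret spectrum and prove that its position relative to the menu makes detection parametric, exponentially slow, or impossible (Theorem 2). No menu has a rate strictly between $\Delta^{-2}$ and $e^{\Omega(1/\Delta)}$. The lower bounds allow adaptive queries within and across rounds.

**(ii) Unbiased regret from one bit.** Every continuous piecewise linear function is, on bounded sets, an exact mixture of half-space indicators with finite total weight (Theorem 1). An audit thus needs neither the cost vector nor the hindsight optimum.

**(iii) The price of dimension and consequences for standard feedback.** One-bit audits cost at most a factor $d^{O(d)}$ on $0/1$ problems. A factor $2^{\Omega(d)}$ is unavoidable for shortest path unless each audit makes $\Omega(d/\log d)$ measurements (Theorem 3). Section 4 classifies the usual feedback models.

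## 2 DEPLOYMENT FRAMEWORK

**Decision and regret.** The feasible set $\mathcal W\subset\mathbb R^d$ is finite. A bounded linear program is covered by taking its vertices. Costs lie in a compact convex set $\mathcal C$ with nonempty interior $\Omega$. In round $t$ a frozen model maps the feature $x_t$ to a decision $w_t$, and $\mathcal W_0\subseteq\mathcal W$ is the set of decisions it can produce. For a fixed scale $R>0$, put

$$\rho_w(c)=\max_{v\in\mathcal W}c^\top(w-v),\qquad Y_w(c)=\min\{\rho_w(c)/R,1\},\qquad Y_t=Y_{w_t}(c_t).$$

For large $R$ no clipping occurs, so raw regret is included. We assume that each $w\in\mathcal W_0$ is optimal on a nonempty open subset of $\Omega$, and that $y^\star=\max_{w\in\mathcal W_0,c\in\mathcal C}Y_w(c)$ is positive. We fix a null level $m\in(0,y^\star)$ and write $L=\operatorname{span}(\mathcal W-\mathcal W)$.

**Audit menu.** Features are always observed, and each round is audited independently with probability $B\in(0,1]$. A *menu* is a nonempty set $\Gamma\subseteq\mathbb R^d$ closed under multiplication by real scalars. An audit observes $u_1^\top c_t,\dots,u_k^\top c_t$, subject to $\operatorname{span}(u_1,\dots,u_k)\subseteq\Gamma$. For example, audits of any $k$ coordinates correspond to the union of the $k$-dimensional coordinate subspaces. A *one-bit audit* observes only $\mathbf 1\{u^\top c_t>b\}$, for one $u\in\Gamma$ and one threshold $b$.

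**Information order.** Each query, and the decision to stop querying, may depend on the past, on $x_t$, on private randomness, and on earlier answers in the same round.

**Alarm and delay.** A monitor consists of a query rule and an alarm time $\tau$. For $\alpha\in(0,1)$, it is *valid* if $\mathbb P(\tau<\infty)\le\alpha$ on every i.i.d. stream with $\mathbb EY_t\le m$. Under a change at $\nu$, the pairs $(x_t,c_t)$ are independent, with law $P_0$ for $t\le\nu$ and law $P_1$ afterwards. For $T\ge1$, the minimax delay is

$$\mathcal D(\Delta)=\inf_{\text{valid monitors}}\ \sup\big\{\mathbb E(\tau-\nu)_+:\ 0\le\nu\le T,\ \mathbb E_{P_0}Y\le m,\ \mathbb E_{P_1}Y\ge m+\Delta\big\}.$$

Monitoring may continue beyond $T$.

## 3 MONITORING WITH PARTIAL AUDITS

### 3.1 The Regret Spectrum

Call a continuous function $F:\mathbb R^d\to\mathbb R$ *piecewise linear* (PL) if it is affine on each cell of a finite hyperplane arrangement. Every $Y_w$ is PL. The *tangent function* of $F$ at $p$ is

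$$F_p(c)=F(p)+\lim_{h\downarrow0}\frac{F(p+h(c-p))-F(p)}h .$$

It agrees with $F$ near $p$ and extends that local shape to all of $\mathbb R^d$. Taking Fourier transforms in the sense of tempered distributions, define

$$\Sigma(F)=\{0\}\cup\bigcup_{p\in\Omega}\operatorname{supp}\widehat{F_p},\qquad \Sigma=\bigcup_{w\in\mathcal W_0}\Sigma(Y_w).$$

We call $\Sigma$ the *regret spectrum*. Let $\pi_S$ denote orthogonal projection onto a subspace $S$.

**Proposition 1 (Structure of the spectrum).** *Let $F$ be PL and constant on a nonempty open subset of $\Omega$. Then $\Sigma(F)$ is a finite union of subspaces $S_1,\dots,S_J$, and there are PL functions $f_j$ on $S_j$ with*

$$F(c)=\sum_{j=1}^Jf_j(\pi_{S_j}c)\qquad\text{for all }c\in\mathcal C.\tag{1}$$

*In particular, $\{0\}\ne\Sigma\subseteq L$.*

The local definition will give the lower bounds, and the global decomposition will give the upper bounds. The proposition is a counterpart, for continuous functions, of tangent-cone decompositions of polyhedra (Akopyan et al., 2017).

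### 3.2 Unbiased Regret from One Bit

Write $\|\mu\|$ for the total mass of $|\mu|$.

**Theorem 1 (One-bit representation).** *For every PL function $F$ and bounded set $K$, there are a constant $a$ and a signed measure $\mu$ with $\|\mu\|<\infty$ such that*

$$F(c)=a+\int\mathbf 1\{u^\top c>b\}\,\mu(du,db)\qquad\text{for every }c\in K.\tag{2}$$

*For $F=Y_w$ with $w\in\mathcal W_0$ and $K=\mathcal C$, the measure can be taken on $\Sigma\times\mathbb R$.*

To use the theorem, draw $(u,b)$ from $|\mu|/\|\mu\|$, ask whether $u^\top c>b$, and report

$$Z=a+\|\mu\|\,\frac{d\mu}{d|\mu|}(u,b)\,\mathbf 1\{u^\top c>b\}.\tag{3}$$

Then $Z$ is bounded and $\mathbb E[Z\mid c]=Y_w(c)$ at every cost vector. No assumption on the cost distribution is involved.

For sufficiently smooth functions, formulas like (2) follow from Radon inversion (Ito, 1991; Kůrková et al., 1997). For PL functions, the analogous statement with ReLU units is false (Ongie et al., 2020; McCarty, 2023). We apply Radon inversion to a pyramid and show that the singularities of the resulting weights are integrable. A related phenomenon is the boundedness of polyhedral Fejér means (Podkorytov, 1981).

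### 3.3 Detection Delay under an Audit Menu

Let $\overline\Gamma$ be the Euclidean closure of $\Gamma$. Let $\operatorname{Zar}\Gamma\supseteq\overline\Gamma$ be the common zero set of the real polynomials that vanish on $\Gamma$. A menu is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities.

**Theorem 2 (Audit trichotomy).** *For every problem as in Section 2 and every menu $\Gamma$, there are $C<\infty$ and $\Delta_0>0$, independent of $B$, $\alpha$ and $T$, such that the following hold for $0<\Delta\le\Delta_0$.*

*(i) Parametric. If $\Sigma\subseteq\overline\Gamma$, then*

$$\frac{\log(1/\alpha)}{CB\Delta^2}\le\mathcal D(\Delta)\le\frac{C\log(eT/\alpha)}{B\Delta^2}.$$

*(ii) Exponential. If $\Sigma\not\subseteq\overline\Gamma$ but $\Sigma\subseteq\operatorname{Zar}\Gamma$, then*

$$e^{1/(C\Delta)}\,\frac{\log(1/\alpha)}B\le\mathcal D(\Delta)<\infty .$$

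*If in addition $\Gamma$ is semialgebraic, then $\mathcal D(\Delta)\le e^{C/\Delta}\log(eT/\alpha)/B$.*

*(iii) Blind. If $\Sigma\not\subseteq\operatorname{Zar}\Gamma$, then $\mathcal D(\Delta)=\infty$. There are laws with $\mathbb E_{P_0}Y=m$ and $\mathbb E_{P_1}Y\ge m+\Delta$ under which every monitor's observations have the same distribution.*

*All upper bounds are attained with one-bit audits. All lower bounds hold even if the monitor knows $P_0$, $P_1$ and $\nu$, and the feature marginal does not change.*

The regime depends only on which directions can be measured. Neither the number of measurements in an audit nor any precision beyond one bit affects it. Since the lower bounds hold at $B=1$, scheduling audits adaptively cannot improve the regime either.

The gap between (i) and (ii) has a geometric explanation. A missing direction of $\Sigma$ belongs to a kink of the regret function. An oscillation of frequency $1/\Delta$ in that direction, concentrated at the kink, changes mean regret by order $\Delta$. Its allowed projections are exponentially small. This adapts the invisible singularities of limited-angle tomography (Quinto, 1993). The upper bound in (ii) uses polynomial approximation, as is usual for nonsmooth functionals (Cai & Low, 2011). The perturbation in (iii) is the classical one from the uniqueness theory cited in Section 1.

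### 3.4 The Price of Dimension

The constant in Theorem 2(i) depends on the problem. We determine its worst-case growth up to a logarithm in the exponent.

**Theorem 3 (Dimension dependence).** *Let $\mathcal W\subseteq\{0,1\}^d$ and $\mathcal C=[0,1]^d$.*

*(i) Upper bound. If $\Gamma\supseteq L$, one-bit audits achieve*

$$\mathcal D(\Delta)\le(1+1/R)^2(d+1)^{O(d)}\,\frac{\log(eT/\alpha)}{B\Delta^2}.$$

*(ii) Lower bound. For every $d$ divisible by $9$ there is a shortest-path problem on an acyclic multigraph with $d$ edges, with $R=1/4$ and $m=1/2$, such that audits limited to $k$ arbitrary adaptive linear measurements have*

$$\mathcal D(1/16)\ge\frac{2^{d/18}}{(8d)^{2k}}\cdot\frac{\log(1/\alpha)}B .$$

With full audits, the same instance has delay $O(\log(eT/\alpha)/B)$. Thus one bit preserves the dependence on $\Delta$, while a delay polynomial in $d$ can require $\Omega(d/\log d)$ measurements per audit.

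## 4 STANDARD FEEDBACK MODELS

Clipping typically makes the spectrum as large as possible.

**Proposition 2 (Full spectrum).** *Suppose that $\rho_w(p)=R$ for some $w\in\mathcal W_0$ and $p\in\Omega$, and that the vectors $w-v$, with $v$ optimal at $p$, span $L$. Then $\Sigma=L$. This holds for directed-grid shortest path, top-$k$ selection and bipartite assignment whenever $\mathcal C=[0,1]^d$ and $R<1$.*

**Setting.** Take any of these three problems with $\mathcal C=[0,1]^d$, $R<1$ and $\dim L\ge2$. A *fractional decision* is a point of $\Pi=\operatorname{conv}\mathcal W$, carried out by splitting flow or capital within one round. An *interior benchmark* is a fixed point in the relative interior of $\Pi$, such as the equal-weight portfolio.

**Corollary 1.** *For fixed $B$, $\alpha$ and $T$, the delays as $\Delta\to0$ are as follows.*

| | An audit reveals | $\mathcal D(\Delta)$ |
|---|---|---|
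| (a) | the cost of any one decision in $\mathcal W$ (bandit) | $\infty$ |
| (b) | any $d-1$ coordinates, which includes semi-bandit feedback | $\infty$ |
| (c) | the exact cost of any one fractional decision | $e^{\Theta(1/\Delta)}$ |
| (d) | the exact cost gap between any fractional decision and a fixed vertex | $e^{\Theta(1/\Delta)}$ |
| (e) | whether the gap between any fractional decision and an interior benchmark exceeds a chosen threshold | $\Theta(\Delta^{-2})$ |

Row (b) shows that even almost complete observation can miss regret drift entirely. Rows (c) and (e) show that one comparative bit can be exponentially more useful than an exact cost.

**The effect of clipping.** Let $\mathcal W=\{0,1\}^d$, $\mathcal W_0=\{0\}$, $\mathcal C=[-1,1]^d$ and $d\ge2$. For $R\ge d$, regret is a sum of one-variable functions. Then $\Sigma$ is the union of the axes, and auditing one coordinate gives the parametric rate. For $R<1$, Proposition 2 applies at $p=(-R,0,\dots,0)$, and the same audits are blind.

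## 5 CONCLUSION

Two closures of the audit menu determine whether regret drift is detectable at the full-audit rate, only exponentially slowly, or not at all. Whenever detection is possible, one bit per audit is enough. These are worst-case results for exact measurements and polyhedral problems, and Theorem 3 shows that their constants can be large. Noisy measurements, curved feasible sets and efficient sampling of the query in (3) remain open.

## A PROOFS

**Standing notation.** We use $\widehat f(\xi)=\int e^{-i\xi^\top c}f(c)\,dc$ and $\mathsf d_vG=G(\cdot+v)-G$. A PL function is *homogeneous* if $G(tc)=tG(c)$ for $t\ge0$. The constant $C$ may change from line to line. Put $\theta=\min\{m,1-m/y^\star\}\in(0,1)$. The *visibility* $\operatorname{vis}(s)$ of a signed measure $s$ on $\mathcal C$ is the supremum of $\|s^\sharp\|$ over allowed deterministic audits, where $s^\sharp$ is the image of $s$ under the map from $c$ to the sequence of answers.

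### A.1 Auxiliary results

**Fact A.1 (Jackson's theorem).** *A Lipschitz function on a cube is, for each $n\ge1$, uniformly within $C/n$ of a polynomial of degree at most $n$. The absolute values of its coefficients sum to at most $C^n$.*

The coefficient bound follows by expanding this uniformly bounded polynomial in Chebyshev polynomials.

**Fact A.2 (Polynomial growth).** *If $\Gamma$ is semialgebraic and $E\subseteq\operatorname{Zar}\Gamma$ is bounded, there are a compact $K\subseteq\Gamma$ and $A\ge1$ such that $\sup_E|q|\le A^{\deg q}\sup_K|q|$ for every polynomial $q$.*

Sadullaev (1983) proves this inequality when $E$ is a bounded subset of an irreducible complex algebraic variety and $K$ is a non-pluripolar compact subset of that variety. To obtain the form above, split $\Gamma$ into finitely many connected semialgebraic analytic manifolds. The complex Zariski closure of each is irreducible by analytic continuation, and its complex dimension equals the real dimension of the manifold (Bochnak et al., 1998, §§2.8–2.9). Near a regular point of the closure, the manifold is a copy of an open piece of $\mathbb R^j\subset\mathbb C^j$. It therefore contains a non-pluripolar compact set. Take the union of these sets.

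**Lemma A.3 (From a representation to a monitor).** *Let $\Delta\le1$. Suppose each $Y_w$ is within $\Delta/4$ on $\mathcal C$ of an expression (2), with $\mu$ concentrated on $\Gamma\times\mathbb R$ and $\|\mu\|\le M$. Then one-bit audits achieve*

$$\mathcal D(\Delta)\le96(M+1)^2\,\frac{\log(eT/\alpha)}{B\Delta^2}.$$

*Proof.* The estimate (3) satisfies $|Z_t|\le V:=2M+2$ and has bias at most $\Delta/4$. Let $A_t$ be the audit indicator, put $\lambda=\Delta/(2V^2)$, and define

$$X_t=A_t\big[\lambda(Z_t-m-\Delta/4)-\lambda^2V^2/2\big].$$

Raise an alarm as soon as $\sum_{j=r}^tX_j\ge\log(r(r+1)/\alpha)$ for some $r\le t$.

If the conditional mean of $Y_t$ given the past is at most $m$, Hoeffding's lemma makes each $\exp(\sum_{j=r}^tX_j)$ a supermartingale. Ville's inequality bounds the false-alarm probability by $\sum_r\alpha/(r(r+1))=\alpha$.

After the change, the $X_t$ are i.i.d., are at most $1$, and have mean at least $B\Delta^2/(8V^2)$. Wald's identity for the copy $r=\nu+1$ bounds the delay by $8V^2[1+\log((\nu+1)(\nu+2)/\alpha)]/(B\Delta^2)$. The bracket is at most $3\log(eT/\alpha)$. □

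**Lemma A.4 (From a perturbation to a lower bound).** *Let $s$ be a signed measure on $\mathcal C$ with $s(\mathcal C)=0$, $\|s\|\le1$ and $\operatorname{vis}(s)\le\varepsilon$. Suppose $\int Y_w\,ds\ge g>0$ for some $w\in\mathcal W_0$. Then, for $\Delta\le\theta g$,*

$$\mathcal D(\Delta)\ge\frac{\theta g^2}{\varepsilon\Delta^2}\cdot\frac{\log(1/\alpha)}B.$$

*If $\varepsilon=0$, the conclusion of Theorem 2(iii) holds.*

*Proof.* Let $x_w$ be a feature at which $w$ is deployed, and put $t=\Delta/(\theta g)\le1$. Define

$$P_0=\theta\,\delta_{x_w}\otimes|s|+P_*,\qquad P_1=P_0+t\theta\,\delta_{x_w}\otimes s.$$

Here $P_*$ has mass $1-\theta\|s\|$, divided between a point with $Y=0$ and a point with $Y=y^\star$ so that $\mathbb E_{P_0}Y=m$. This is possible because $\theta\le m\le(1-\theta)y^\star$. Both laws are probability measures, they have the same feature marginal, and $\mathbb E_{P_1}Y\ge m+\Delta$.

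Condition on the past and on the monitor's randomness. Let $Q_0,Q_1$ be the laws of the feature and answers in an audited round. Then $Q_1-Q_0=t\theta\,\delta_{x_w}\otimes s^\sharp$ and $\theta\,\delta_{x_w}\otimes|s^\sharp|\le Q_0$. Hence

$$\mathrm{KL}(Q_1\|Q_0)\le\chi^2(Q_1\|Q_0)\le t^2\theta\varepsilon.$$

Unaudited rounds contribute no divergence. By the chain rule, the divergence between the changed and unchanged experiments stopped at $\tau\wedge n$ is at most $Bt^2\theta\varepsilon\,\mathbb E(\tau-\nu)_+$.

If the delay is finite, the event $\{\tau\le n\}$ has probability tending to one under the change. Without the change, its probability is at most $\alpha$. Data processing gives $Bt^2\theta\varepsilon\,\mathbb E(\tau-\nu)_+\ge\log(1/\alpha)$. If $\varepsilon=0$, then $Q_0=Q_1$ in every round. □

**Lemma A.5 (Visibility of adaptive audits).** *Let $s$ be a continuous signed density supported in $\{|c|\le r\}$. For audits with at most $k$ measurements,*

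$$\operatorname{vis}(s)\le|\widehat s(0)|+\sum_{j=1}^k(r/\pi)^j\sup_{S}\int_S|\widehat s|,$$

*where the $j$th supremum is over $j$-dimensional subspaces $S\subseteq\Gamma$ and is zero if there are none.*

*Proof.* Gram–Schmidt lets us assume that the queries are orthonormal. Extend the query rule arbitrarily past its stopping time. Applying Fubini's theorem to one answer at a time shows that the first $j$ answers have signed density

$$y\longmapsto\int_{\{c:\ u_i(y_{<i})^\top c=y_i,\ i\le j\}}s .$$

For fixed $y$, this is a value of the marginal of $s$ on $S=\operatorname{span}\{u_i(y_{<i})\}$. That marginal is continuous and has Fourier transform $\widehat s|_S$, so it is bounded by $(2\pi)^{-j}\int_S|\widehat s|$. If the audit stops at $y$, then $S\subseteq\Gamma$. The density vanishes outside $[-r,r]^j$. Integrate over the stopping set and sum over $j$. □

**Lemma A.6 (Dichotomy for homogeneous functions).** *Let $G$ be a homogeneous PL function on a Euclidean space $S\ne\{0\}$. Either $\operatorname{supp}\widehat G=S$, or there are nonzero $v_1,\dots,v_N\in S$ such that $\mathsf d_{t_1v_1}\cdots\mathsf d_{t_Nv_N}G=0$ for all real $t_j$.*

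*Proof.* Subdivide $S$ into simplicial cones on which $G$ is linear. Let $\mathcal L=\prod_v\partial_v^2$, with one generator $v$ for each ray of the subdivision. In the coordinates given by its generators, a cone contributes $(\sum_ia_iy_i)\prod_i\mathbf 1\{y_i>0\}$ to $G$. Applying $\prod_i\partial_{y_i}^2$ turns this into a distribution supported at the origin.

Thus $\mathcal LG$ is supported at the origin, and its Fourier transform is a polynomial. That transform is also a polynomial multiple of $\widehat G$. If it is nonzero, then $\operatorname{supp}\widehat G=S$. Otherwise $\mathcal LG=0$, and integrating along each direction gives the difference equation. □

### A.2 Proof of Proposition 1 (structure of the spectrum)

The map $F\mapsto F_p$ is linear, and $F_p$ is PL for the same arrangement as $F$. There are finitely many distinct $F_p$, at most one for each face of the arrangement. Homogeneity of $F_p-F(p)$ about $p$ gives

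$$(F_p)_q=F_{p+h(q-p)}\qquad\text{for all sufficiently small }h>0.\tag{4}$$

If $G$ is homogeneous, then $G_v$ is homogeneous and

$$G_v(c)=\lim_{t\to\infty}\big[G(c+tv)-tG(v)\big].\tag{5}$$

*Step 1 (on $\mathcal C$, $F$ is a combination of its tangent functions).* Choose a compact convex $K\subset\Omega$ that meets every open cell meeting $\Omega$. Let $\mathcal V=\operatorname{span}\{F_p:p\in K\}$. By (4), $H_p\in\mathcal V$ whenever $H\in F+\mathcal V$ and $p\in K$. Put

$$\mathcal Z(H)=K\cap\operatorname{supp}H=\{q\in K:H_q\ne0\}.$$

These sets are compact. Only finitely many occur, because $\operatorname{supp}H$ is a union of closed cells.

Suppose that $\mathcal Z(H)$ is nonempty for every $H\in F+\mathcal V$. Choose $H$ to maximize $r=\min\{|q|:q\in\mathcal Z(H)\}$. Subject to this, choose it so that $\mathcal Z(H)\cap\{|q|=r\}$ is minimal under inclusion. Take $p$ in this last set and let $H'=H-H_p$, so that $H'_p=0$.

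If $q\in K\setminus\{p\}$ and $|q|\le r$, then $p+h(q-p)$ lies in $K$ and has norm less than $r$. By (4), $(H_p)_q=0$, so $H'_q=H_q$. Within the ball $\{|q|\le r\}$, the set $\mathcal Z(H')$ is therefore $\mathcal Z(H)$ with $p$ removed. This contradicts the choice of $H$.

Hence some $H\in F+\mathcal V$ vanishes near $K$. It then vanishes on every cell meeting $\Omega$, and by continuity on $\mathcal C$.

*Step 2 (reducing a tangent function).* Let $S_p$ be the span of the differences between gradients of $F_p$. Then $F_p$ is an affine function plus a PL function of $\pi_{S_p}c$, so $\operatorname{supp}\widehat{F_p}\subseteq S_p$. Call $p\in\Omega$ *essential* if equality holds or $S_p=\{0\}$. We claim that for every other $p\in\Omega$, the function $F_p$ is affine plus a linear combination of functions $F_q$ with $q\in\Omega$ and $S_q\subsetneq S_p$.

Translate $p$ to $0$ and write $F_0=\ell+G\circ\pi_S$, where $S=S_0$, $\ell$ is affine and $G$ is homogeneous. Since $0$ is not essential, the second alternative of Lemma A.6 holds. Define

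$$G^0=G,\qquad G^j=G^{j-1}-(G^{j-1})_{v_j}.$$

We show by induction that $\prod_{i>j}\mathsf d_{t_iv_i}G^j$ is a constant function for all $t_i$. Lemma A.6 gives this for $j=0$. Given the statement for $j-1$, the function

$$\prod_{i>j}\mathsf d_{t_iv_i}\big[G^{j-1}(\cdot+tv_j)-tG^{j-1}(v_j)-G^{j-1}\big]$$

is constant for every $t$. Letting $t\to\infty$ and using (5) gives the statement for $j$.

Thus $G^N$ is constant and homogeneous, so $G^N=0$. By (4), the span of $\{G_v:v\in S\setminus\{0\}\}$ is closed under taking tangent functions. By induction it contains every $G-G^j$, and hence it contains $G$.

Finally, $\ell+G_v\circ\pi_S=F_{hv}$ for small $h>0$. By (5), $G_v(c+tv)=G_v(c)+tG(v)$, so $S_{hv}\subseteq S\cap v^\perp$. This proves the claim.

*Step 3 (assembly).* By induction on $\dim S_p$, every $F_p$ with $p\in\Omega$ is affine plus a combination of tangent functions at essential points. So $\Sigma(F)$ is the union of the finitely many subspaces $S_1,\dots,S_J$ attached to essential points. Step 1 now gives (1) up to an affine term.

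Differentiate at a generic point of an open set on which $F$ is constant. This shows that the gradient of the affine term lies in $S_1+\dots+S_J$, so the term can be absorbed into the $f_j$.

The gradients of $Y_w$ lie in $L$, which gives $\Sigma\subseteq L$. Some $Y_w$ is nonconstant on $\mathcal C$, so (1) gives $\Sigma\ne\{0\}$. □

### A.3 Proof of Theorem 1 (one-bit representation)

We first represent the pyramid $\Phi(z)=(1-\|z\|_\infty)_+$ on $\mathbb R^n$, for odd $n$, with weight at most $4n^n$.

*Step 1 (the weights).* For $a\ne0$, let $U_a$ be the uniform law on the segment between $0$ and $a$. For almost every unit vector $u$, define

$$\sigma_u=\frac1{\prod_iu_i}\sum_{\epsilon\in\{\pm1\}^n}\Big(\prod_i\epsilon_i\Big)U_{\epsilon^\top u},\qquad g_u(y)=\sigma_u((-\infty,y)).$$

The measure $\sigma_u$ is atomless and has total mass zero, so $g_u$ is continuous and compactly supported. Since $\Phi(z)=\int_0^1\prod_i\mathbf 1\{|z_i|\le t\}\,dt$,

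$$\widehat\Phi(ru)=\int_0^1\prod_j\frac{2\sin(tru_j)}{ru_j}\,dt=(ir)^{-n}\,\widehat{\sigma_u}(-r).$$

The function $\widehat\Phi$ is even, $\widehat{g_u}(r)=\widehat{\sigma_u}(r)/(ir)$, and $n$ is odd. Therefore

$$\widehat{g_u}(r)=(-1)^{(n+1)/2}\,|r|^{n-1}\,\widehat\Phi(ru).\tag{6}$$

*Step 2 (the total weight is finite).* Direct calculation gives

$$\|U_a-U_{a'}\|\le2\min\Big\{1,\frac{|a-a'|}{\max(|a|,|a'|)}\Big\}.$$

Let $u_{\min}=\min_i|u_i|$. Pair the sign vectors that differ only in a coordinate attaining this minimum. Within a pair, $|a-a'|=2u_{\min}$, so

$$\|\sigma_u\|\le2\sum_\epsilon\frac{\min\{u_{\min},|\epsilon^\top u|\}}{|\epsilon^\top u|\prod_i|u_i|}.$$

Put $\varphi(t)=|t|^{-1}\mathbf 1\{|t|>1\}$. Each fraction in this sum equals

$$\int_0^\infty r^{n-1}\varphi(r\epsilon^\top u)\prod_i\varphi(ru_i)\,dr .$$

Pass to Cartesian coordinates and apply Young's inequality to the $(n+1)$-fold convolution of $\varphi$:

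$$\int_{\mathbb S^{n-1}}\|\sigma_u\|\,du\le2^{n+1}\int_{\mathbb R^n}\varphi\Big(\sum_i\xi_i\Big)\prod_i\varphi(\xi_i)\,d\xi\le2^{n+1}\|\varphi\|_{(n+1)/n}^{n+1}=2^{n+1}(2n)^n.\tag{7}$$

*Step 3 (inversion).* Let $\gamma_h$ be the centered Gaussian density with covariance $h^2I$, in the appropriate dimension. Fourier inversion in polar coordinates and (6) give

$$(\Phi*\gamma_h)(z)=\frac{(-1)^{(n+1)/2}}{2(2\pi)^{n-1}}\int_{\mathbb S^{n-1}}(g_u*\gamma_h)(u^\top z)\,du.$$

Both $\Phi$ and $g_u$ are continuous, and $|g_u|\le\|\sigma_u\|$. By (7) and dominated convergence, for every $z$,

$$\Phi(z)=\frac{(-1)^{(n+1)/2}}{2(2\pi)^{n-1}}\int_{\mathbb S^{n-1}}\int\mathbf 1\{u^\top z>b\}\,\sigma_u(db)\,du.\tag{8}$$

The total weight is at most $2\pi(2n/\pi)^n\le4n^n$.

*Step 4 (general functions).* Suppose affine functions $\ell_1,\dots,\ell_k$ take values in a common interval of length $H$ on $K$. Shift that interval to $[0,H]$, and append the zero function if $k$ is even. Then $\max_i\ell_i=H(1-\Phi(\ell/H))$ on $K$. By (8), the maximum has a representation (2) with

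$$\|\mu\|\le4H(k+1)^{k+1},\tag{9}$$

and its query directions lie in the span of the gradients of the $\ell_i$.

Every PL function is a difference of two such maxima. Indeed, adding a large multiple of the sum of the distances to the hyperplanes of its arrangement makes it convex. This proves (2). For $Y_w$, apply the result to each $f_j$ in (1), within $S_j$. □

### A.4 Proof of Theorem 2 (audit trichotomy)

**Proof of part (i).**

*Step 1 (lower bound).* Choose $w,c_0,c_1$ with $Y_w(c_0)=0$ and $Y_w(c_1)=y^\star$. Apply Lemma A.4 to $s=(\delta_{c_1}-\delta_{c_0})/2$, with $g=y^\star/2$ and $\varepsilon=1$.

*Step 2 (upper bound).* Section A.3 gives

$$Y_w(c)=a+\int g_\zeta(u_\zeta^\top c)\,d\zeta,$$

where $\zeta$ ranges over finitely many spheres and $u_\zeta\in\Sigma$. Each $g_\zeta$ is the uniformly continuous distribution function of a signed measure $\sigma_\zeta$, and $M=\int\|\sigma_\zeta\|\,d\zeta$ is finite.

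Fix a dense sequence in $\Gamma$. Replace $u_\zeta$ by the first term of this sequence within distance $1/j$, which exists because $\Sigma\subseteq\overline\Gamma$. The total weight remains at most $M$. By dominated convergence, the uniform error on $\mathcal C$ tends to zero as $j\to\infty$. Lemma A.3 therefore applies with a weight independent of $\Delta$. □

**Proof of part (ii).**

*Step 1 (a kink in a missing direction).* Choose $w$, $p\in\Omega$ and $\xi_0\in\operatorname{supp}\widehat{(Y_w)_p}\setminus\overline\Gamma$. Translate $p$ to $0$ and let $G=(Y_w)_0-Y_w(0)$. Then $G$ is homogeneous, and $\xi_0\in\operatorname{supp}\widehat G$ because $\xi_0\ne0$. Fix $a>0$ such that $[-2a,2a]^d\subset\Omega$ and $Y_w-Y_w(0)=G$ on this cube.

There is a Schwartz function $\psi$ with $\int\psi G\ne0$ whose Fourier transform is supported in small closed balls around $\pm\xi_0$ that miss $\overline\Gamma$. Taking a real or imaginary part and rescaling, we may assume that $\psi$ is real, $\|\psi\|_1=1/2$ and $g_0=\int\psi G>0$. By compactness, some $b>0$ satisfies

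$$\|\xi-\zeta\|_\infty\ge b(1+|\xi|)\qquad(\xi\in\Gamma,\ \zeta\in\operatorname{supp}\widehat\psi).\tag{10}$$

*Step 2 (localization).* We use the cutoffs of analytic microlocal analysis (Hörmander, 1983, §§1.4 and 8.4). Let $\chi_n$ be the indicator of $[-3a/2,3a/2]^d$, convolved $n$ times with the uniform density on $[-a/(2n),a/(2n)]^d$. Then $0\le\chi_n\le1$, it equals one on $[-a,a]^d$, and it vanishes outside $[-2a,2a]^d$. Moreover,

$$|\widehat{\chi_n}(\eta)|\le(3a)^d\Big(\frac{2n}{a\|\eta\|_\infty}\Big)^n.$$

Set

$$\omega=\frac{2en}{ab},\qquad s_n(c)=\chi_n(c)\,\omega^d\psi(\omega c),\qquad s=s_n-\widehat{s_n}(0)\,\delta_0.$$

The measure $s$ has mass zero and $\|s\|\le1$. Homogeneity and dominated convergence give

$$\int Y_w\,ds=\int Gs_n=\frac1\omega\int\chi_n(z/\omega)\psi(z)G(z)\,dz=\frac{g_0+o(1)}\omega.$$

For large $n$, this is at least $g_1/n$, where $g_1>0$ is a constant.

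*Step 3 (exponentially small visibility).* We have $\widehat{s_n}=(2\pi)^{-d}\,\widehat\psi(\cdot/\omega)*\widehat{\chi_n}$. Since $\Gamma$ is a cone, (10) gives, for $\xi\in\Gamma$,

$$|\widehat{s_n}(\xi)|\le C\omega^d\Big(\frac{2n}{ab(\omega+|\xi|)}\Big)^n=C\omega^de^{-n}(1+|\xi|/\omega)^{-n}.$$

For $n>d$, the integral of this bound over any subspace is at most $Cn^{2d}e^{-n}$. Lemma A.5 yields $\operatorname{vis}(s)\le Cn^{2d}e^{-n}$.

Take $n=\lfloor\theta g_1/\Delta\rfloor$ and $g=g_1/n$ in Lemma A.4. For small $\Delta$, this gives $\mathcal D(\Delta)\ge e^{n/2}\log(1/\alpha)/B$, which is the lower bound.

*Step 4 (powers along the spectrum).* For the upper bound, apply Fact A.1 to each $f_j$ in (1), in orthonormal coordinates on $S_j$, with $n=\lceil C/\Delta\rceil$. The polarization identity

$$y_1\cdots y_k=\frac1{2^kk!}\sum_{\epsilon\in\{\pm1\}^k}\Big(\prod_i\epsilon_i\Big)\Big(\sum_i\epsilon_iy_i\Big)^k$$

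writes each monomial of degree $k$ as a combination of powers $(u^\top c)^k$, with $u\in S_j$, $|u|\le1$ and total weight $k^k/k!\le e^k$. So $Y_w$ is within $\Delta/4$ of a combination of powers $(u^\top c)^k$, with $u\in\Sigma$, $|u|\le1$, $k\le n$ and total weight at most $C^n$.

*Step 5 (moving the directions into the menu).* Consider point evaluations as functionals on polynomials of degree at most $k$. Since $u\in\operatorname{Zar}\Gamma$, evaluation at $u$ is a finite linear combination of evaluations at points $u_l\in\Gamma$. Applying this to the polynomial $v\mapsto(v^\top c)^k$ gives

$$(u^\top c)^k=\sum_l\beta_l\,(u_l^\top c)^k\qquad\text{for all }c.$$

If $\Gamma$ is semialgebraic, apply Fact A.2 with $E=\Sigma\cap\{|u|\le1\}$. By the separating hyperplane theorem, evaluation at $u$ lies in $A^k$ times the convex hull of the signed evaluations at points of $K$. We may then take $u_l\in K$ and $\sum_l|\beta_l|\le A^k$.

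Finally, for $|y|\le r$ and $k\ge1$,

$$y^k=(-r)^k+\int_{-r}^rk\,t^{k-1}\mathbf 1\{y>t\}\,dt,$$

which has weight $2r^k$. Lemma A.3 thus applies with finite $M$ for every menu in this regime, and with $M\le C^n$ for a semialgebraic one. □

**Proof of part (iii).**

Choose $\xi_0\in\Sigma\setminus\operatorname{Zar}\Gamma$, and define $w$, $G$ and $a$ as in Step 1 of part (ii). Some real polynomial $q$ vanishes on $\Gamma$ but not at $\xi_0$. Since $\Gamma$ is a cone, we may take $q$ homogeneous.

The distribution $q(\partial)G$ is nonzero, because $q(\xi_0)\ne0$ and $\xi_0\in\operatorname{supp}\widehat G$. It is homogeneous of some degree, so it does not vanish on any neighborhood of the origin. Hence $\int G\,q(\partial)\phi\ne0$ for some real $\phi\in C_c^\infty((-2a,2a)^d)$.

Let $s$ be the multiple of $q(\partial)\phi$ with $\|s\|=1$ and $\int Gs>0$. Its Fourier transform vanishes on $\Gamma$, which contains $0$. So $s$ has mass zero, $\int Y_w\,ds>0$, and $\operatorname{vis}(s)=0$ by Lemma A.5. Lemma A.4 completes the proof. □

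### A.5 Proof of Theorem 3 (dimension dependence)

**Proof of part (i).** We use a quantitative form of the reduction to maxima of few affine functions (Wang & Sun, 2005).

Triangulate $\Pi=\operatorname{conv}\mathcal W$ using its vertices, and let $r=\dim\Pi$. Some projection onto $r$ coordinates is injective on $\Pi$. It maps the maximal simplices to nonoverlapping lattice simplices in $[0,1]^r$, each of volume at least $1/r!$. There are therefore at most $d!$ maximal simplices.

The relative interiors of all faces of the triangulation partition $\Pi$. The indicator of each relative interior is an alternating sum of indicators of closed faces. Thus

$$\mathbf 1_\Pi=\sum_Ea_E\mathbf 1_E,\qquad\sum_E|a_E|\le d!\,3^{d+1},$$

where $E$ ranges over closed simplices.

Multiply this identity by the indicator of the half-space $\{v:c^\top(w-v)\ge t\}$. Apply the Euler characteristic, the linear functional equal to one on indicators of nonempty polytopes (Barvinok, 2002, §I.7). Integrating over $t\in(0,R)$ gives

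$$R\,Y_w(c)=\sum_Ea_E\big[\max\{0,h_E(c)\}-\max\{R,h_E(c)\}+R\big],\qquad h_E(c)=\max_{v\in E}c^\top(w-v).$$

Each maximum involves at most $d+2$ affine functions, with gradients in $L$ and values in $[-d,d+R]$. By (9), $Y_w$ has a representation with directions in $L$ and weight at most

$$8\,d!\,3^{d+1}(d+3)^{d+3}\,(2d+R)/R.$$

Apply Lemma A.3. □

**Proof of part (ii).** We embed the inner-product function, whose small discrepancy is classical (Chor & Goldreich, 1988).

*Step 1 (the graph).* Let $d=9n$. Take vertices $(i,\sigma)$ for $0\le i\le n$ and $\sigma\in\{0,1\}$. For each $i\ge1$, each $\sigma$ and each label $(a,b)\in\{0,1\}^2$, add an edge from $(i-1,\sigma)$ to $(i,\sigma\oplus ab)$. The source is $(0,0)$ and the sink is $(n,0)$. Add a separate source–sink path $w$ with $n$ edges, and let the model always deploy $w$.

For $z,z'\in\{0,1\}^n$, give each edge in layer $i$ with label $(a,b)$ the cost

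$$\big(1+|z_i-a|+|z_i'-b|\big)/4.$$

Give the first edge of $w$ cost $1/2$ and its other edges cost $1/4$. The resulting vector $c(z,z')\in[1/4,3/4]^d$ is affine in $(z,z')$.

The path $w$ costs $(n+1)/4$. A path is cheaper only if all its labels match $(z,z')$, in which case it costs $n/4$. The matching path reaches the sink exactly when $z^\top z'$ is even. Hence $Y_w(c(z,z'))=\mathbf 1\{z^\top z'\text{ is even}\}$.

*Step 2 (the perturbation).* Let

$$s_0=4^{-n}\sum_{z,z'}(-1)^{z^\top z'}\delta_{c(z,z')}.$$

It has mass $2^{-n}$, and $\int Y_w\,ds_0\ge1/2$. Up to a phase, $\widehat{s_0}(\xi)$ is a product of $n$ factors $(1+e^{i\beta}+e^{i\beta'}-e^{i(\beta+\beta')})/4$ with real $\beta,\beta'$. Each has modulus at most $(|1+e^{i\beta}|+|1-e^{i\beta}|)/4\le2^{-1/2}$. Thus $|\widehat{s_0}|\le2^{-n/2}$.

Let $\phi$ be the product of triangular densities on $[-h,h]$, where $h=1/(32d)$. Moving each cost by at most $h$ changes $Y_w$ by at most $1/8$. Choose $c_0\in\mathcal C$ with $Y_w(c_0)=0$ and put

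$$s=\tfrac12\big(s_0*\phi-2^{-n}\delta_{c_0}\big).$$

Then $s$ is supported in $\mathcal C$, has mass zero, and satisfies $\|s\|\le1$ and $\int Y_w\,ds\ge3/16$.

*Step 3 (visibility).* Let $S$ be a subspace of dimension $j$. By the Cauchy–Binet formula, projection from $S$ onto some $j$ coordinates has Jacobian at least $d^{-j/2}$. Each one-dimensional factor of $\widehat\phi$ lies in $[0,1]$ and has integral $2\pi/h$. Therefore $\int_S|\widehat\phi|\le(2\pi\sqrt d/h)^j$. Lemma A.5 with $r=\sqrt d$ gives

$$\operatorname{vis}(s)\le\tfrac12\,2^{-n/2}\sum_{j=0}^k(64d^2)^j+2^{-n-1}\le2\,(8d)^{2k}\,2^{-n/2}.$$

Apply Lemma A.4 with $\theta=1/2$, $g=3/16$ and $\Delta=1/16$. □

### A.6 Proofs of Proposition 2 and Corollary 1

**Proof of Proposition 2.** Near $p$, we have $R(1-Y_w(c))=G(\pi_L(c-p))$, where

$$G(z)=\Big(\min_{v\text{ optimal at }p}z^\top(v-w)\Big)_+,\qquad z\in L.$$

The function $G$ is homogeneous, and $G(-\pi_Lp)=R>0$. By the spanning assumption, its support lies in a pointed closed convex cone $K$.

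Suppose the second alternative of Lemma A.6 holds. Choose a linear functional $\ell$ that is positive on $K\setminus\{0\}$ and nonzero at every $v_j$. Choose $t_j$ with $\ell(t_jv_j)=-1$, and choose $z$ with $G(z)>0$ and $\ell(z)<1$. In the iterated difference at $z$, every shifted point has $\ell<0$ and lies outside $K$. The difference therefore equals $\pm G(z)\ne0$, a contradiction. So $\operatorname{supp}\widehat G=L$, and $\Sigma=L$.

In each of the three named problems, all decisions have the same number of ones, and $\Pi$ is cut out of $[0,1]^d$ by linear equations. Some facet of $\Pi$ does not contain $w$, and it has the form $\{v_i=1-w_i\}$. Take $p=t\mathbf 1+R(2w_i-1)e_i$, with $t$ chosen so that $p\in(0,1)^d$. The optimal face at $p$ is that facet, and $\rho_w(p)=R$. The facet and $w$ together affinely span $\Pi$, so the spanning assumption holds. □

**Proof of Corollary 1.** By Proposition 2, $\Sigma=L$. All five menus are semialgebraic.

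In (a) and (b), $\Gamma$ is a finite union of subspaces, so $\operatorname{Zar}\Gamma=\Gamma$. None of these subspaces contains $L$, because $\dim L\ge2$ and no coordinate is constant on $\mathcal W$. Hence their union does not contain $L$, and Theorem 2(iii) applies.

In (c), $\Gamma=\{tv:t\in\mathbb R,\ v\in\Pi\}$ is closed. It meets $L$ only at $0$, because the coordinate sum is a positive constant on $\Pi$ and vanishes on $L$. It has nonempty interior in $\operatorname{span}\mathcal W\supseteq L$, so Theorem 2(ii) applies.

In (d), $\Gamma$ is the union of the tangent cone of $\Pi$ at the fixed vertex and its negative. That cone is closed, pointed and full-dimensional in $L$. Since $\dim L\ge2$, we have $\overline\Gamma\ne L=\operatorname{Zar}\Gamma$, and Theorem 2(ii) applies.

In (e), every $u\in L$ is a positive multiple of the difference between a fractional decision and the benchmark. All one-bit audits with directions in $L$ are therefore available, and Theorem 2(i) applies. □
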